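\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bfseries\scshape Feasibility of Penalty Decomposition Methods for Sparse Linear Systems: Lower Bounds on the Number of Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
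The convergence theorems of Kanzow and Lapucci for the inexact penalty decomposition method apply to feasible accumulation points. We ask how far feasibility itself can be guaranteed for problems in $n$ variables with the constraint $\|x\|_0\le s$ and $m$ equations $Ax=b$, where any $2s$ columns of $A$ are linearly independent. For $s\le n^{1/5}$, we show that \emph{every} such matrix with $m\le c\,(n^2s\min\{s,\log n\})^{1/3}$ admits a feasible instance on which the method converges to an infeasible point from an open set of starting points. This holds for any smooth objective bounded from below and any descent solver for the subproblems, once the initial penalty parameter is large. The bound is optimal up to a constant factor: there are matrices with this order of rows for which every run finds the solution. For $s\le n^\alpha$ with any fixed $\alpha<1$, our lower and upper bounds differ by a factor $O((\log n)^{1/3})$. By comparison, $O(s\log n)$ equations are known to suffice for projected gradient steps on the undecomposed feasibility problem. For Gaussian matrices and $s=2$, we also construct a failure from the origin which allows small initial penalty parameters.\par}

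\section{Introduction}

The subject of this paper is the program
\begin{equation}\label{P}
\min_x\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in D:=\{x\in\R^n\mid \|x\|_0\le s\},
\end{equation}
where $f$ is continuously differentiable and bounded from below, $A\in\R^{m\times n}$, and $\|x\|_0$ counts the nonzero entries of $x$. We assume that $b=Ax^*$ for some $x^*\in D$ and that any $2s$ columns of $A$ are linearly independent, so that $x^*$ is the only feasible point.

Penalty Decomposition methods introduce a copy $y\in D$ of $x$, penalize the difference, and alternate between the two blocks. They were developed for sparsity constraints in \cite{LuZhang,LLS} and extended to general geometric constraints by Kanzow and Lapucci \cite{KL}; see \cite{Mousavi} for a recent variant. The stationarity theorems in \cite{KL} assume a feasible accumulation point. Without this assumption, \cite[Prop.~3.2]{KL} gives stationarity for the decomposed feasibility problem, which here reads
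\begin{equation}\label{Feas}
\min_{x,y}\ \Phi(x,y):=\tfrac12\|Ax-b\|^2+\tfrac12\|x-y\|^2\quad\text{s.t.}\quad y\in D.
\end{equation}
The comment following that proposition asserts feasibility whenever the problem is feasible and the penalty term is convex. That argument needs $D$ to be convex as well. Lu and Zhang \cite{LuZhang} enforce feasibility by restarting from a known feasible point, which for \eqref{P} would be the solution itself.

One may still hope to obtain feasibility from a suitable hypothesis on $A$. Without the second block, this works very well. The projected gradient method, a variant of which is the inner solver of the augmented Lagrangian method in \cite{JKMW}, minimizes $\|Ax-b\|^2$ over $D$ from every starting point under a restricted isometry condition and with a suitable stepsize; see \cite{BD} and \cite[Thm.~3.12]{HLN}. Gaussian matrices satisfy this condition with $m=O(s\log n)$ rows \cite{BDDW}.

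We show that no hypothesis on $A$ can give a comparable result for Penalty Decomposition. Let $m^*(n,s)$ be the least number of rows of a matrix as above for which every run converges to the solution, for all $x^*$ and $f$. Our main result is that, for large $n$ and up to absolute constant factors,
\begin{equation}\label{Main}
m^*(n,s)\asymp\big(n^2s\min\{s,\log n\}\big)^{1/3}\qquad(1\le s\le n^{1/5}).
\end{equation}
For $s\le n^\alpha$ with fixed $\alpha<1$, we determine $m^*(n,s)$ up to a factor $O((\log n)^{1/3})$. For every $s$, including $s=1$, more than $n^{2/3}/3$ equations are needed. Since the lower bounds hold for all matrices, they cannot be avoided by rescaling or preconditioning the equations. They are worst-case statements with respect to the right-hand side, the starting point and the initial penalty parameter.

The closest earlier work concerns alternating projections between $D$ and $\{x\mid Ax=b\}$. Local convergence was proved in \cite{BLPW}. The global convergence result of Hesse, Luke and Neumann \cite[Cor.~3.13]{HLN}, see also \cite{QD}, requires the projector $P$ onto the row space of $A$ to satisfy $\langle z,Pz\rangle>\frac12\|z\|^2$ for all nonzero $2s$-sparse $z$. By taking the trace, this forces $m>n/2$. Cartis and Thompson \cite{CT} give conditions which exclude spurious fixed points of hard thresholding, and our upper bounds use their argument. The classical lower bounds of compressed sensing \cite{FR} concern stable recovery by arbitrary methods, where they are logarithmic in $n$, or particular sufficient conditions. We are not aware of an earlier lower bound which is polynomial in $n$ and valid for all matrices, either for Penalty Decomposition or for alternating projections.

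Section~\ref{Sec:Prelims} collects the tools. In Section~\ref{Sec:Alg}, we state the method and describe its limits. Section~\ref{Sec:Lower} contains the lower bounds. Section~\ref{Sec:Instances} provides the matching constructions and an example of failure from the origin. Section~\ref{Sec:Concl} lists some remaining questions.

\section{Preliminaries}\label{Sec:Prelims}

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. For $S\subseteq\{1,\dots,n\}$, we identify $\R^S$ with the space of vectors supported in $S$, and $z_S$ is the projection of $z$ onto it. The set-valued projection $\Pi_D$ keeps $s$ entries of largest modulus. The following assumption is in force throughout.

\begin{assumption}\label{Ass}
We have $2\le 2s\le n$, any $2s$ columns of $A$ are linearly independent, and $f$ is continuously differentiable and bounded from below.
\end{assumption}

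In particular, $m\ge2s$. We set
\[
\eta:=m/n,\qquad W:=A^TA(I+A^TA)^{-1}=I-(I+A^TA)^{-1}.
\]
Then $0\preceq W\prec I$ and $\ker W=\ker A$. Hence $W$ has rank and trace at most $m$, and its principal submatrices of order at most $2s$ are positive definite. For an index set $R$ with $|R|\le s$, we define the Schur complement
\[
W^R:=W-W_{\cdot R}W_{RR}^{-1}W_{R\cdot}\in\R^{n\times n},\qquad W^\emptyset:=W.
\]
It satisfies $0\preceq W^R\preceq W$. Its rows indexed by $R$ vanish, and its other diagonal entries are positive. For every $u\in\R^n$, we have
\begin{equation}\label{Schur1}
Wz=W^Ru\quad\text{for}\quad z:=u-W_{RR}^{-1}(Wu)_R.
\end{equation}
If $|S|=s$, $j\in S$ and $V=W^{S\setminus\{j\}}$, then block elimination gives
\begin{equation}\label{Schur2}
\big(W_{SS}^{-1}(Wu)_S\big)_j=\frac{(Vu)_j}{V_{jj}},\qquad W^S_{ki}=V_{ki}-\frac{V_{kj}V_{ji}}{V_{jj}}.
\end{equation}
We will use Welch's inequality \cite{Welch}: a positive semidefinite $N\times N$ matrix $\Gamma$ with unit diagonal and rank at most $m$ satisfies
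\begin{equation}\label{Welch}
\sum_{i\ne j}\Gamma_{ij}^2\ge\frac{N^2}{m}-N.
\end{equation}
We also need two tail estimates. The first is Bennett's inequality, and the second follows from the classical exponential martingale of Wald.

\begin{lemma}\label{Lem:Tails}
Let $X=\xi_1+\dots+\xi_p$, where the $\xi_t$ are independent, identically distributed and symmetric with $|\xi_t|\le M$. Let $\theta>0$.
\begin{itemize}
\item[(a)] If $K\ge1$ and $\theta\ge KM$, then $\PP(|X|\ge\theta)\le2\,(eK\,\E X^2/\theta^2)^K$.
\item[(b)] If $1\le\ell\le p$, $\theta\ge M$ and $12\theta^2\le\ell\,\E X^2$, then $\PP(|X|\ge\theta)\ge\frac12e^{-2\ell}$.
\end{itemize}
\end{lemma}

\begin{proof}
For summands bounded by $B$, Bennett's inequality \cite{Bennett} implies $\PP(X\ge\theta)\le(e\,\E X^2/(B\theta))^{\theta/B}$. Taking $B=\theta/K$ gives (a).

For (b), put $\lambda:=\ell/\theta$ and $\varphi:=\E e^{\lambda\xi_1}$. By symmetry,
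\[
\varphi\ge1+\frac{\lambda^2\E X^2}{2p}\ge1+\frac{6\ell}{p}\ge7^{\ell/p},
\]
so that $\varphi^p\ge2e^\ell$. Let $X_t$ denote the partial sums, and let $H$ be the event that $X_t\ge\theta$ for some $t\le p$. Stop the martingale $e^{\lambda X_t}/\varphi^t$ at the first such $t$, or at $p$. The stopped value is at most $e^{\lambda(\theta+M)}\le e^{2\ell}$ on $H$, and at most $e^\ell/\varphi^p\le\frac12$ otherwise. Its mean is one, hence $\PP(H)\ge\frac12e^{-2\ell}$. The summands after the stopping time have a nonnegative sum with conditional probability at least $\frac12$. Thus $\PP(|X|\ge\theta)=2\,\PP(X\ge\theta)\ge\PP(H)$.
\end{proof}

\section{Algorithm and Limit Points}\label{Sec:Alg}

The penalty function for \eqref{P} is $q_\tau(x,y):=f(x)+\tau\Phi(x,y)$. We leave the solver for the first block unspecified.

\begin{algorithm}[Inexact Penalty Decomposition Method]\label{Alg}\leavevmode
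\begin{itemize}
\item[(S.0)] Choose an increasing sequence $0<\tau_k\to\infty$, bounded tolerances $\delta_k\ge0$, $x^0\in\R^n$ and $y^0\in\Pi_D(x^0)$. Set $k:=0$.
\item[(S.1)] Set $(x,y):=(x^k,y^k)$.
\item[(S.2)] While $\|\nabla_xq_{\tau_k}(x,y)\|>\delta_k$: replace $x$ by a point $x^+$ with $q_{\tau_k}(x^+,y)\le q_{\tau_k}(x,y)$, and then replace $y$ by an element of $\Pi_D(x^+)$.
\item[(S.3)] Set $(x^{k+1},y^{k+1}):=(x,y)$, $k\leftarrow k+1$, and go to (S.1).
\end{itemize}
\end{algorithm}

A \emph{run} is an infinite sequence $\{(x^k,y^k)\}$ produced in this way. The scheme covers the line search steps of \cite[Alg.~4.1]{KL}. For these, the loop (S.2) is finite when $f$ has bounded level sets, $\delta_k>0$, and the scaling matrices have eigenvalues in a fixed positive interval \cite[Prop.~4.5]{KL}.

\begin{definition}\label{Def:Trap}
Let $x^*\in D$. A point $y$ is a \emph{fixed point} for $x^*$ if $y\in\Pi_D(y+W(x^*-y))$, and it is \emph{spurious} if $y\ne x^*$. A point $y\ne x^*$ with support $S$ is a \emph{trap} for $x^*$ if
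\[
|S|=s,\qquad (W(x^*-y))_S=0,\qquad\|W(x^*-y)\|_\infty<\min_{j\in S}|y_j|.
\]
We say that $A$ \emph{has a trap} if there is a trap for some $x^*\in D$.
\end{definition}

Fixed points are the $L$-stationary points of \cite{BE}, with $L=1$, for the function $\frac12\langle y-x^*,W(y-x^*)\rangle$. Every trap is a spurious fixed point.

For $|S|=s$, the restriction of $\Phi$ to $Z_S:=\R^n\times\R^S$ is a strongly convex quadratic function. Its minimizer is characterized by
\begin{equation}\label{MinZ}
x=y+W(x^*-y),\qquad y=x_S,
\end{equation}
where the first equation is equivalent to $\nabla_x\Phi(x,y)=0$.

\begin{proposition}\label{Prop:Limits}
Every run is bounded. Each accumulation point has the form $(\bar y+W(x^*-\bar y),\bar y)$ with a fixed point $\bar y$, and it is feasible if and only if $\bar y=x^*$. If $y^k=x^k_S$ for all $k$ and one set $S$ with $|S|=s$, then the run converges to the minimizer of $\Phi$ on $Z_S$.
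\end{proposition}

\begin{proof}
The quantity
\begin{equation}\label{Energy}
\Phi(x,y)+\big(f(x)-\inf f\big)/\tau_k
\end{equation}
does not increase under either update in (S.2), nor when $k$ is increased. Hence $x^k-y^k$ and $Ax^k$ are bounded, and so is $Ay^k$. Since $A$ is injective on each of the finitely many subspaces forming $D$, the run is bounded. Therefore
\[
\|\nabla_x\Phi(x^{k+1},y^{k+1})\|\le\big(\delta_k+\|\nabla f(x^{k+1})\|\big)/\tau_k\to0 .
\]
The assertions now follow from the closedness of the graph of $\Pi_D$, the uniqueness of the feasible point, and \eqref{MinZ}.
\end{proof}

Thus every run converges to $(x^*,x^*)$ if there is no spurious fixed point. Conversely, a trap attracts the method regardless of the subproblem solver.

\begin{proposition}\label{Prop:Attract}
Let $\bar y$ be a trap for $x^*$, and let $\bar x:=\bar y+W(x^*-\bar y)$. There is an open neighborhood $U$ of $\bar x$ and, for each $f$, a number $\bar\tau$ such that every run with $x^0\in U$ and $\tau_0\ge\bar\tau$ converges to the infeasible point $(\bar x,\bar y)$.
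\end{proposition}

\begin{proof}
Let $S:=\supp\bar y$ and $\bar w:=(\bar x,\bar y)$. By the strict inequality in Definition~\ref{Def:Trap}, there is $r>0$ such that $\Pi_D(x)=\{x_S\}$ whenever $\|x-\bar x\|\le r$. Since $\bar w$ satisfies \eqref{MinZ}, there is $c_1>0$ with
\[
\Phi(w)\ge\Phi(\bar w)+c_1\|w-\bar w\|^2\qquad\forall w\in Z_S.
\]
Choose $U$ inside the ball of radius $r$ about $\bar x$ such that $\Phi(x,x_S)\le\Phi(\bar w)+c_1r^2/2$ on $U$. Choose $\bar\tau$ such that $(f-\inf f)/\bar\tau\le c_1r^2/2$ on $U$. Then \eqref{Energy} never exceeds $\Phi(\bar w)+c_1r^2$.

If $y\in\R^S$ before a pass through (S.2), then $(x^+,y)\in Z_S$. Hence $\|x^+-\bar x\|\le r$, and the new $y$ equals $x^+_S$. By induction, $y^k=x^k_S$ for all $k$, and Proposition~\ref{Prop:Limits} applies.
\end{proof}

\begin{remark}
The conclusion persists with the safeguarded multipliers tested in \cite{KL}. They add to $q_{\tau_k}/\tau_k$ an affine function with coefficients $O(1/\tau_k)$, and they shift the argument of $\Pi_D$ by $O(1/\tau_k)$. For small $r'>0$ and large $\tau_0$, the estimate above shows that an inner loop starting in $Z_S$ within distance $r'$ of $\bar w$ stays in $Z_S$ within distance $r/2$. If it ends with a projection step and meets the tolerance, the gradient of $\Phi|_{Z_S}$ is $O(1/\tau_k)$. The distance to $\bar w$ is then $O(1/\tau_k)\le r'$, and the claim follows by induction.
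\end{remark}

\section{Lower Bounds for Arbitrary Matrices}\label{Sec:Lower}

The difficulty in this section is that $A$ may be badly scaled and far from a restricted isometry. We first show that the absence of traps forces a strong incoherence property. This property then gives enough control to construct a trap at random. We begin with a criterion which refers only to the difference $z=x^*-y$.

\begin{lemma}\label{Lem:Build}
Let $|S|=s$, $p\ge1$ and $z\in\R^n$ with $(Wz)_S=0$. Suppose that $z$ has at most $p$ nonzero entries outside $S$, and that $|z_j|>\|Wz\|_\infty$ for at least $p$ indices $j\in S$. Then $A$ has a trap.
\end{lemma}

\begin{proof}
Let $S_1$ consist of $p$ such indices. Define $y\in\R^S$ by $y_j:=-z_j$ on $S_1$ and $y_j:=1+\|Wz\|_\infty$ on $S\setminus S_1$. Then $x^*:=y+z$ vanishes on $S_1$, so it has at most $(s-p)+p$ nonzero entries. Since $z\neq0$, the point $y$ is a trap for $x^*$.
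\end{proof}

The next lemma is the key step.

\begin{lemma}\label{Lem:Incoh}
Suppose that $A$ has no trap. Let $|R|=s-1$ and $V:=W^R$. Then
\[
|V_{ik}|\le2V_{ii}V_{kk}\qquad\text{for all distinct }i,k\notin R.
\]
\end{lemma}

\begin{proof}
For $k\notin R$, write $d_k:=V_{kk}\in(0,1)$ and $\omega_k:=\min\{2d_k,\sqrt{d_k}\}\ge d_k$. Fix $i\notin R$, choose $j\notin R\cup\{i\}$ maximizing $|V_{ij}|/\omega_j$, and call the maximum $\vartheta$. It suffices to show that $\vartheta\le d_i$.

Assume that $\vartheta>d_i$. Put $a:=V_{ij}/d_j$ and $u:=e_i-ae_j$, so that $|a|=\vartheta\omega_j/d_j\ge\vartheta$. The vector $Vu$ vanishes on $R\cup\{j\}$, and
\[
0\le(Vu)_i=d_i-V_{ij}^2/d_j\le d_i<|a|.
\]
For each remaining index $k$, the choice of $j$ gives
\[
|(Vu)_k|\le\vartheta\omega_k+|a||V_{kj}|\le|a|\Big(\sqrt{d_k}\,\max\{\tfrac12,\sqrt{d_j}\}+|V_{kj}|\Big).
\]
If $d_j\le\frac14$, then $V\succeq0$ yields $|V_{kj}|\le\frac12\sqrt{d_k}$, so the bracket is at most $\sqrt{d_k}<1$. If $d_j>\frac14$, then $I-V\succ0$ shows that the bracket is strictly less than
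\[
\sqrt{d_kd_j}+\sqrt{(1-d_k)(1-d_j)}\le1 .
\]
Thus $\|Vu\|_\infty<|a|$. The vector $z$ from \eqref{Schur1} satisfies $Wz=Vu$ and $z_j=-a$. Lemma~\ref{Lem:Build}, with $S=R\cup\{j\}$ and $p=1$, gives a trap, which is a contradiction.
\end{proof}

Let $L$ consist of $\lceil n/2\rceil$ indices with the smallest diagonal entries of $W$. Since the trace is at most $m$, we have
\begin{equation}\label{Light}
W_{ii}\le2\eta\qquad\forall i\in L.
\end{equation}
Given $R\subseteq L$ with $|R|\le s-1$, we call $j\in L\setminus R$ \emph{good for $R$} if
\[
\sum_{i\in L\setminus(R\cup\{j\})}\big(W^R_{ji}/W^R_{jj}\big)^2\ge\frac{n}{8m}.
\]

\begin{lemma}\label{Lem:Good}
If $m\le n/10$, then at least half of the indices in $L\setminus R$ are good for $R$.
\end{lemma}

\begin{proof}
Let $J$ be the set of the other indices in $L\setminus R$, let $V:=W^R$, and put $\Gamma_{ij}:=V_{ij}/\sqrt{V_{ii}V_{jj}}$ for $i,j\in J$. By \eqref{Welch},
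\[
\frac{|J|^2}{m}-|J|\le\sum_{i\ne j}\Gamma_{ij}^2\le\sum_{i\ne j}\frac{V_{ij}^2}{2}\big(V_{ii}^{-2}+V_{jj}^{-2}\big)\le|J|\,\frac n{8m}.
\]
Hence $|J|\le m+n/8\le n/4-m/4\le|L\setminus R|/2$, where the last step uses $s\le m/2$.
\end{proof}

We can now prove the lower bounds.

\begin{theorem}\label{Thm:Lower}
There is an absolute constant $c>0$, and a constant $c_\alpha>0$ for each $\alpha\in(0,1)$, such that every $A\in\R^{m\times n}$ satisfying Assumption~\ref{Ass} has a trap in each of the following cases:
\begin{itemize}
\item[(a)] $m\le n^{2/3}/3$;
\item[(b)] $s\le n^{1/5}$ and $m\le c\,(n^2s\min\{s,\log n\})^{1/3}$;
\item[(c)] $s\le n^\alpha$ and $m\le c_\alpha(n^2s)^{1/3}$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $A$ has no trap, so that Lemma~\ref{Lem:Incoh} is available.

\medskip\noindent
(a) Here $n>5m^{3/2}$. Take any $R$ with $|R|=s-1$, let $V:=W^R$, and consider $2m$ indices outside $R$ with the smallest diagonal entries of $V$. These entries are at most $m/(n-s-2m)$. By \eqref{Welch} and Lemma~\ref{Lem:Incoh}, two of the indices satisfy
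\[
\frac1{\sqrt{2m}}\le\frac{|V_{ik}|}{\sqrt{V_{ii}V_{kk}}}\le2\sqrt{V_{ii}V_{kk}}\le\frac{2m}{n-s-2m}.
\]
Since $2\le2s\le m$, we get $n\le2\sqrt2\,m^{3/2}+\frac52m<5m^{3/2}$, a contradiction.

\medskip\noindent
(b) The hypothesis implies $2\le m\le cn$. By taking $c$ small, we may therefore assume that $n$ is large, that $\eta\le n^{-1/4}$, and that $80s\eta\le1$. Set
\[
\ell:=\min\{s,\tfrac18\log n\}\ge1,\qquad\theta:=\tfrac1{10}\sqrt{s\ell/m}.
\]
Then $\theta/\eta\ge\frac1{10}(8c^3)^{-1/2}$, so we may also assume $\theta\ge288\eta$.

We first transfer the incoherence to $W$ itself by showing that
\begin{equation}\label{IncohW}
|W_{ki}|\le8\eta W_{kk}\qquad\text{for all }i\in L\text{ and }k\ne i.
\end{equation}
Fix $k$, and let $i$ attain $M_k:=\max_{i\in L\setminus\{k\}}|W_{ki}|$. Let $S$ consist of $k$ and $s-1$ elements of $L\setminus\{i,k\}$, and put $a:=W_{SS}^{-1}(We_i)_S$. By \eqref{Schur2}, Lemma~\ref{Lem:Incoh} and \eqref{Light}, we have $\|a\|_\infty\le4\eta$. The identity $W_{ki}=\sum_{j\in S}W_{kj}a_j$ then gives $M_k\le4\eta(W_{kk}+sM_k)$, which implies \eqref{IncohW}.

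Next, choose indices $i_1,\dots,i_s$ uniformly from $L$ and uniform signs $\sigma_1,\dots,\sigma_s$, all independently. Define
\[
u:=\sum_{t=1}^s\sigma_te_{i_t},\qquad X_j:=\sum_{t:\,i_t\ne j}\sigma_t\frac{W_{ji_t}}{W_{jj}}\quad(j\in L).
\]
Each $X_j$ is a sum of $s$ independent, identically distributed, symmetric terms bounded by $8\eta$. If $j$ is good for $\emptyset$, then $\E X_j^2\ge s/(8m)$, and Lemma~\ref{Lem:Tails}(b) gives $\PP(|X_j|\ge\theta)\ge\frac12n^{-1/4}$. By Lemma~\ref{Lem:Good}, the number $N$ of indices $j\in L$ with $|X_j|\ge\theta$ has mean at least $n^{3/4}/8$. Since $N\le n$, we obtain
\[
\PP(N\ge2s^2)\ge\frac{n^{3/4}/8-2s^2}{n}\ge\frac{n^{-1/4}}{16}.
\]
On the other hand, the summands of each entry $(Wu)_k$ are bounded by $8\eta$, by \eqref{Light} and \eqref{IncohW}. The rows of $W$ have norm at most one, so $\E(Wu)_k^2\le2s/n\le200\,\theta^2\eta$. Lemma~\ref{Lem:Tails}(a) with $K=9$ yields
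\[
\PP(\|Wu\|_\infty\ge\theta/4)=O(n\eta^9)=O(n^{-5/4}).
\]
We can thus fix an outcome with $N\ge2s^2$ and $\|Wu\|_\infty<\theta/4$.

At least $s^2$ of the indices counted by $N$ differ from $i_1,\dots,i_s$. They satisfy $X_j=(Wu)_j/W_{jj}$ and $\theta\le|X_j|\le8s\eta\le2^s\theta$. By the pigeonhole principle, there are $\vartheta\ge\theta$ and a set $S$ of $s$ such indices with $\vartheta\le|X_j|\le2\vartheta$ for $j\in S$. The vector $a:=W_{SS}^{-1}(Wu)_S$ solves
\[
a_j+\sum_{l\in S\setminus\{j\}}\frac{W_{jl}}{W_{jj}}\,a_l=X_j\qquad(j\in S).
\]
By \eqref{IncohW}, each sum has modulus at most $8s\eta\|a\|_\infty\le\|a\|_\infty/10$. It follows that $\|a\|_\infty\le\frac52\vartheta$, and then that $|a_j|\ge\frac34\vartheta$ for all $j\in S$. For $z:=u-a$, we have $(Wz)_S=0$, $z_S=-a$, and
\[
|(Wz)_k|\le|(Wu)_k|+8s\eta\|a\|_\infty<\vartheta/2\qquad(k\notin S).
\]
Lemma~\ref{Lem:Build} with $p=s$ gives a trap, a contradiction.

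\medskip\noindent
(c) As before, a small $c_\alpha$ forces $n$ to be large. By (b), we may assume that $s>n^{1/5}$, so that $p:=\lfloor s/60\rfloor\ge s/100$. Set
\[
K:=6/(1-\alpha),\qquad\theta:=\tfrac1{10}\sqrt{p/m}.
\]
We have $\eta\le c_\alpha n^{-2/K}$ and $\theta/\eta\ge c_\alpha^{-3/2}/100$. Choose $c_\alpha$ so small that $400eKc_\alpha\le1$ and $\theta\ge8K\eta$.

Consider a uniformly random $s$-element set $S\subseteq L$ and a uniformly random $j\in S$. Given $R=S\setminus\{j\}$, the index $j$ is uniform in $L\setminus R$. By Lemma~\ref{Lem:Good}, we can therefore fix $S$ such that at least $s/2$ indices $j\in S$ are good for $S\setminus\{j\}$.

Let $u:=\sum_{t=1}^p\sigma_te_{i_t}$ with independent uniform signs and independent indices uniform in $L\setminus S$. Put
\[
a:=W_{SS}^{-1}(Wu)_S,\qquad z:=u-a.
\]
By \eqref{Schur2}, Lemma~\ref{Lem:Incoh} and \eqref{Light}, each $a_j$ is a sum of $p$ symmetric terms bounded by $4\eta$. For good $j$, we have $\E a_j^2\ge p/(8m)$, and Lemma~\ref{Lem:Tails}(b) with $\ell=1$ gives $\PP(|a_j|\ge\theta)\ge1/15$. The number $N\le s$ of indices with $|a_j|\ge\theta$ thus has mean at least $s/30$, so that $\PP(N\ge p)\ge1/60$.

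It remains to bound $Wz=W^Su$. Fix $j\in S$ and $V:=W^{S\setminus\{j\}}$. For $i\in L\setminus S$ and $k\notin S\cup\{i\}$, we get from \eqref{Schur2} and Lemma~\ref{Lem:Incoh} that
\[
|W^S_{ki}|\le|V_{ki}|+|V_{ji}|/V_{jj}\le4V_{ii}\le8\eta .
\]
Moreover, $W^S_{ii}\le2\eta$. The rows of $W^S$ have norm at most one and $|L\setminus S|\ge n/4$, so $\E(Wz)_k^2\le4p/n=400\,\theta^2\eta$. Lemma~\ref{Lem:Tails}(a) yields
\[
\PP(\|Wz\|_\infty\ge\theta)\le2n\,(400eK\eta)^K\le2/n<1/60.
\]
Hence some outcome satisfies $N\ge p$ and $\|Wz\|_\infty<\theta$. Lemma~\ref{Lem:Build} gives the final contradiction.
\end{proof}

\begin{remark}
Alternating projections correspond to the iteration $y^+\in\Pi_D(y+P(x^*-y))$, where $P$ projects onto the row space of $A$. The only property of $W$ used above that $P$ lacks is $W\prec I$, which served to make one inequality in Lemma~\ref{Lem:Incoh} strict. With $z\ne0$ and a weak inequality, Lemma~\ref{Lem:Build} still produces a spurious fixed point. The same proof therefore shows that alternating projections have a spurious fixed point for some $x^*\in D$ in each of the cases (a)--(c).
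\end{remark}

\section{Particular Matrices}\label{Sec:Instances}

We now show that the lower bound (b) is attained. The following criterion is a restricted isometry version of the stable point argument of Cartis and Thompson \cite[Sect.~3.1]{CT}.

\begin{lemma}\label{Lem:RIP}
Let $0<\nu\le\frac12$ and $0\le\Delta\le\nu/2$. Suppose that
\[
\big|\langle z,Wz\rangle-\nu\|z\|^2\big|\le\nu\Delta\|z\|^2\qquad\text{whenever }\|z\|_0\le2s.
\]
Then any $2s$ columns of $A$ are linearly independent, and no $x^*\in D$ has a spurious fixed point.
\end{lemma}

\begin{proof}
The first claim follows from $\ker W=\ker A$. Let $y$ be a spurious fixed point, and put $z:=x^*-y$, $S:=\supp y$, $T:=\supp x^*$ and $u:=z_{T\setminus S}$. If $|S|<s$, then $y\in\Pi_D(y+Wz)$ forces $Wz=0$, which is impossible. Hence $|S|=s$, $(Wz)_S=0$, and $\|Wz\|_\infty\le t:=\min_{j\in S}|y_j|$. Since $|S\setminus T|\ge|T\setminus S|$ and $|z_j|\ge t$ on $S\setminus T$, we have
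\[
0<\nu(1-\Delta)\|z\|^2\le\langle Wz,z\rangle=\langle Wz,u\rangle\le t\sqrt{|T\setminus S|}\,\|u\|\le\|z_S\|\,\|u\|.
\]
Thus $u\ne0$ and $\|z_S\|\ge\nu(1-\Delta)\|u\|$. From $W_{SS}z_S=-(Wu)_S$, we obtain
\[
\nu^2(1-\Delta)^2\|u\|\le\|(Wu)_S\|\le\nu\Delta\|u\|.
\]
This contradicts $\nu(1-\Delta)^2\ge9\nu/16>\Delta$.
\end{proof}

\subsection{Mutually Unbiased Bases}

If $m$ is a power of four, then $\R^m$ has $m/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm m^{-1/2}$, see \cite{CCKS}.

\begin{proposition}\label{Prop:MUB}
Let $m\le n$ be a power of four with $m^{3/2}\ge16sn$. Then some $A\in\R^{m\times n}$ satisfies the hypothesis of Lemma~\ref{Lem:RIP}.
\end{proposition}

\begin{proof}
Let $q:=\lceil n/m\rceil\le2n/m\le m/2$, and let the columns of $F\in\R^{m\times n}$ be $n$ distinct vectors from $q$ of these bases. Then $B:=F^TF/(2q)\preceq\frac12I$. The matrix $A:=(2q)^{-1/2}F(I-B)^{-1/2}$ satisfies $I+A^TA=(I-B)^{-1}$, so that $W=B$. By Gershgorin's theorem, we may take $\nu=1/(2q)\ge m/(4n)$ and $\Delta=2s/\sqrt m\le m/(8n)$.
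\end{proof}

\subsection{Gaussian Matrices}

Let $A$ have independent standard normal entries, and let $P$ be the projector onto its row space. ``With high probability'' means with probability tending to one as $n\to\infty$. We use two standard facts. There is an absolute constant $C_0$ such that, for $C_0^2s\log n\le m\le n/2$, with high probability
\begin{equation}\label{Gauss}
AA^T\succeq\frac n{16}I,\qquad\big|\langle z,Pz\rangle-\eta\|z\|^2\big|\le C_0\eta\sqrt{\frac{s\log n}m}\,\|z\|^2\quad(\|z\|_0\le2s).
\end{equation}
The first follows from \cite[Thm.~II.13]{DS}. The second follows from the concentration inequality for random projections \cite{DG} and the covering argument of \cite[Sect.~5]{BDDW}.

\begin{proposition}\label{Prop:Gauss}
There is an absolute constant $C$ such that a Gaussian matrix with $C(n^2s\log n)^{1/3}\le m\le n/2$ satisfies the hypothesis of Lemma~\ref{Lem:RIP} with high probability.
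\end{proposition}

\begin{proof}
For large $C$, the assumed range of $m$ implies $m\ge C_0^2s\log n$. By \eqref{Gauss}, we have $0\preceq P-W\preceq(16/n)P$. We may therefore take $\nu=\eta$ and $\Delta=C_1\sqrt{s\log n/m}$ with an absolute constant $C_1$. The condition $\Delta\le\eta/2$ reads $m^3\ge4C_1^2n^2s\log n$.
\end{proof}

Recall that $m^*(n,s)$ is the least number of rows of a matrix satisfying Assumption~\ref{Ass} for which every run converges to $(x^*,x^*)$, for all $x^*\in D$ and all $f$.

\begin{theorem}\label{Thm:Main}
For all sufficiently large $n$ and $1\le s\le n^{1/5}$, relation \eqref{Main} holds with absolute constants. For each $\alpha\in(0,1)$, all sufficiently large $n$ and $1\le s\le n^\alpha$, we have
\[
c_\alpha(n^2s)^{1/3}\le m^*(n,s)\le C'(n^2s\log n)^{1/3}
\]
with an absolute constant $C'$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{Thm:Lower} and Proposition~\ref{Prop:Attract}. For the upper bounds, combine Proposition~\ref{Prop:Limits} with Lemma~\ref{Lem:RIP}. Proposition~\ref{Prop:Gauss} gives $O((n^2s\log n)^{1/3})$ rows. For $s\le\log n$, Proposition~\ref{Prop:MUB} gives at most $4(16sn)^{2/3}$ rows.
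\end{proof}

\subsection{Starting from the Origin}

Proposition~\ref{Prop:Attract} uses special starting points and a large $\tau_0$, whereas the experiments in \cite{KL} favor a small $\tau_0$. The next example starts at the origin and allows small initial penalty parameters. It covers Gaussian matrices up to a constant factor from the bound in Proposition~\ref{Prop:Gauss}.

\begin{theorem}\label{Thm:Origin}
Let $s=2$ and $f(x)=\frac12\|x\|^2$. Let $A$ be Gaussian with $m/\log n\to\infty$ and $m\le\frac18(n^2\log n)^{1/3}$. With high probability, there is $x^*\in D$ such that every run with $x^0=y^0=0$, exact minimization in $x$, and $\tau_0\ge n^{-1/2}$ converges to an infeasible point.
\end{theorem}

\begin{proof}
For $\tau\ge n^{-1/2}$, put $\rho:=\tau/(1+\tau)$. The minimizer of $q_\tau(\cdot,y)$ is
\begin{equation}\label{Step}
x=\rho y+\eta\,Q(x^*-\rho y),\qquad Q:=\eta^{-1}A^TA(\rho^{-1}I+A^TA)^{-1}.
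\end{equation}
By \eqref{Gauss}, we have $0\preceq P-\eta Q\preceq32n^{-1/2}P$. Hence the entries of $Q$ and $P/\eta$ differ by $O(n^{-1/2})$, uniformly in $\tau$. Set $\kappa:=\sqrt{\log n/m}$ and $\gamma:=\kappa/\log^2n$. Then $\kappa\to0$, $\kappa\ge22\eta$, and $n^{-1/2}=o(\gamma)$.

By rotational invariance, the off-diagonal part of column $k$ of $P$ can be represented as $\sqrt{P_{kk}(1-P_{kk})}\,g/\|g\|$ with a standard normal $g\in\R^{n-1}$. For $P/\eta$, this is $g$ times a scalar $(1+o(1))m^{-1/2}$, uniformly in $k$ with high probability. Since $\PP(|g_l|\ge1.2\sqrt{\log n})\ge n^{-0.8}$ for large $n$, a union bound shows that, with high probability, each column of $P/\eta$ has two off-diagonal entries of modulus at least $1.1\kappa$. Moreover, given that the second largest of the $|g_l|$ equals $r$, the largest has conditional density at most $r+1$. The gap between them therefore exceeds $1/\log n$ with probability $1-O((\log n)^{-1/2})$.

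Let $j$ be the position of the off-diagonal entry of largest modulus in the first column of $P$. Choose $i\notin\{1,j\}$ with $|P_{ji}|\ge1.1\kappa\eta$. After changing the signs of the coordinates $j$ and $i$ if necessary, we have with high probability, for all $\tau\ge n^{-1/2}$,
\[
Q_{j1}\ge\kappa,\qquad Q_{ji}\ge\kappa,\qquad Q_{j1}-|Q_{k1}|\ge\gamma\quad(k\ne1,j).
\]
By \eqref{Gauss}, all entries of $Q-I$ are also bounded in modulus by some $\mu=O(\kappa)$. Define
\[
\varepsilon:=\min\{\eta,\gamma/16\},\qquad x^*:=e_1+\varepsilon e_i,\qquad\beta:=\varepsilon\kappa/2,
\]
\[
Y:=\{y_1e_1+y_je_j\mid 0\le y_1\le1+2\varepsilon\mu,\ \beta\le y_j\le1\}.
\]
We claim that, for large $n$, every $y\in Y\cup\{0\}$ leads to $\Pi_D(x)=\{x_{\{1,j\}}\}\subseteq Y$.

Write $a:=1-\rho y_1\in[1-\rho-2\varepsilon\mu,1]$ and $v:=\rho y_j\in[0,1]$. Then \eqref{Step} gives
\begin{align*}
x_1&=1-(1-\eta Q_{11})a-\eta Q_{1j}v+\eta\varepsilon Q_{1i},\\
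x_j&=(1-\eta Q_{jj})v+\eta Q_{j1}a+\eta\varepsilon Q_{ji},\\
|x_k|&\le\eta\big(|Q_{k1}||a|+\mu v+2\varepsilon\big)<\eta/2\qquad(k\ne1,j).
\end{align*}
The diagonal entries of $Q$ lie in $[\frac12,\frac32]$, and $Q_{1j}v\ge0$. Hence
\[
\eta/2\le\eta(1-3\mu)\le x_1\le1+2\varepsilon\mu(1-\eta/2)+\eta\varepsilon\mu=1+2\varepsilon\mu,
\]
and $x_j\le1-\eta/2+2\eta\mu\le1$. If $y=0$, then $x_j\ge\eta\kappa\ge\beta$. If $y\in Y$, then
\[
x_j\ge\rho\beta-\tfrac32\eta\beta+\eta\kappa(1-\rho)-2\eta\varepsilon\mu^2+2\eta\beta\ge\beta,
\]
because $\eta\kappa\ge\beta$ and $\mu^2=o(\kappa)$. Finally, for $k\ne1,j$, we have
\[
x_j-|x_k|\ge\tfrac9{10}v+\eta\gamma\max\{a,0\}-3\eta\varepsilon .
\]
If $y=0$ or $\rho\le\frac12$, then $a\ge\frac14$, and the right-hand side is positive since $\gamma\ge16\varepsilon$. Otherwise $v\ge\beta/2\ge5\eta\varepsilon$, and it is again positive. This proves the claim.

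It follows that $y^k=x^k_{\{1,j\}}$ for all $k$. By Proposition~\ref{Prop:Limits}, the run converges. Its limit is infeasible because $x^*\notin\R^{\{1,j\}}$.
\end{proof}

\section{Conclusions}\label{Sec:Concl}

For linear systems which determine their $s$-sparse solutions uniquely, the feasibility assumption in the convergence theory of \cite{KL} can be removed for suitable matrices. For $s\le n^{1/5}$, this is possible precisely from the order $(n^2s\min\{s,\log n\})^{1/3}$ of equations onward. The polynomial dependence on $n$ comes from the duplication of variables. Eliminating $x$ leaves a thresholding step with a matrix of trace at most $m$, so the effective stepsize on a typical coordinate is $O(m/n)$, however accurately the subproblems are solved.

Several questions remain open. For $s>n^{1/5}$, our bounds leave a factor $(\log n)^{1/3}$, and the constants in Theorem~\ref{Thm:Lower}(b) and (c) are small and not optimized. Failure from the origin has been proved only for Gaussian matrices and $s=2$. Finally, our arguments do not cover multiplier updates without a safeguard.

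\end{document}
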